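\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax optimal testing of linear hypotheses in boundary regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether the regression function in a model with one-sided errors lies in a given finite-dimensional space. Our test keeps its level at every sample size, and its size converges to the level even for irregular designs. For errors of sharpness $\alpha\in(1/2,2)$ and H\"older smoothness $\beta>d/(2\alpha)$ in dimension $d$, we determine the minimax separation rate in $\mathcal L^p$ up to constants, for all finite $p$ except one critical value. We also determine the exact price of adaptation, a power of $\log\log n$. The test attains both rates.
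\end{abstract}

\section{Introduction}

In a \emph{boundary regression model} one observes
\[ Y_i=g(x_i)+\epsilon_i,\qquad i=1,\dots,n, \]
with deterministic design points $x_i\in[0,1]^d$ and i.i.d.\ errors whose unknown distribution $F$ has right endpoint $0$. We write $\bar F(t):=\Pb(\epsilon_1>-t)$. Typically $\bar F(t)$ is of order $t^\alpha$ for small $t$, and $\alpha$ is called the sharpness. Estimation of $g$ is treated in \cite{HvK09,JMR14,DNS19}.

Two papers on testing are closest to ours. Rei\ss{} and Wahl \cite{RW19} consider a simple hypothesis $g=g_0$ in a Poisson model of known intensity, which corresponds to $\alpha=d=1$. For known smoothness $\beta\le1$ they find the $\mathcal L^p$-separation rate $n^{-(\beta+1/(2p))/(\beta+1)}$. Kampf and Meister \cite[Theorems 5--7]{KM20} test whether $g$ is affine, for $d=1$ and $\bar F(t)=\gamma t+O(t^2)$. They give two consistent tests. One is asymptotically conservative, and the other has asymptotically exact size if the design is asymptotically uniform. They ask for a test with exact size under irregular designs, for general linear hypotheses, for general $\alpha$, for spatial designs and for a minimax optimal test. The corresponding optimality theory for regular errors can be found in \cite{IS03,Sp96,HS01}.

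We address all five questions. Let $V$ be a finite-dimensional linear space of continuous functions on $[0,1]^d$ that contains the constants, and consider
\[ H_0:\ g\in V\qquad\mbox{vs.}\qquad H_1:\ g\notin V. \]
We construct a test that has level $\lambda$ for every $n$, has asymptotic size $\lambda$ for every $\alpha>0$ and for irregular designs, and is consistent. We then prove matching upper and lower bounds on the separation rate. In the setting of \cite{KM20}, that is $\alpha=d=1$ and $p=2$, the minimax rate for $\beta>1/2$ is
\[ n^{-(4\beta+1)/(4\beta+4)}, \]
and not knowing $\beta$ costs exactly a factor $(\log\log n)^{1/4}$. For $p<\alpha+d/(2\beta)$ there is a second, slower regime that does not occur in \cite{RW19}. There an alternative can be hidden by changing the error distribution.

The test examines how the largest residuals are spread over blocks of design points. Several of its ingredients are classical. Empty cells were used for testing by David \cite{Da50}, coincidences by Paninski \cite{Pa08} and empirical generating functions by Nakamura and P\'erez-Abreu \cite{NP93}. Scale-dependent calibration comes from \cite{DS01}, and multiscale rank tests appear in \cite{Du02,Ro08}. The nuisance parameter is removed as in \cite{BB94}. The lower bounds use Ingster's method \cite{IS03} and a mixture over scales as in \cite{Sp96}. The sparse prior is that of \cite{RW19}, and absorbing a random regression function into the noise is an idea known from variance estimation \cite{WBCL08}.

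Section~\ref{s:meth} defines the test, Section~\ref{s:asy} states the results and Section~\ref{s:disc} lists what remains open. All proofs are in the appendix.

\section{Methodology}\label{s:meth}

The dyadic cubes of side $2^{-k}$, $k\ge0$, form nested partitions of $[0,1]^d$. We can therefore number the design points so that the indices of the points in any dyadic cube are consecutive. For $d=1$ we simply sort them.

For a block length $N\le n$ put $m:=\lfloor n/N\rfloor$ and $B_j:=\{(j-1)N+1,\dots,jN\}$, $j=1,\dots,m$. For $S\subseteq\{1,\dots,n\}$ let $K_j:=|S\cap B_j|$ and
\[ E:=\sum_j\mathbf 1_{\{K_j=0\}},\quad G:=\sum_j2^{-K_j},\quad \bar G:=m-G,\quad W:=\sum_j(1-2^{1-K_j})_+ . \]
Since $W=m-2G+E$, we may define
\begin{equation}\label{e:D} D:=E-G^2/m=W-\bar G^2/m. \end{equation}
If the $K_j$ were Poisson with means $\mu_j$, then $D/m$ would estimate the empirical variance of the numbers $e^{-\mu_j/2}$. So a large $D$ indicates that $S$ is unevenly spread. The first form in \eqref{e:D} is informative when few blocks are empty, the second when few blocks are hit twice.

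Let $n\ge3$ and fix a level $\lambda\in(0,1)$. Choose a reference block length $N_0\in\{1,\dots,n\}$ and a number $\lambda'\in[\lambda/\log n,\lambda]$. The \emph{default choice} is $N_0=\lceil\sqrt n\rceil$ and $\lambda'=\lambda/\log n$. For $v\ge0$ put
\[ \ell_N(v):=\log\big(e+|\log(N/N_0)|\big)+\log(1/\lambda')+\log\big(1+\min\{v,m/v\}\big) \]
and $\chi_N(v):=v\,\ell_N(v)$. The function $\chi_N$ is increasing, and $\chi_N(kv)\le k(1+\log k)\chi_N(v)$ for $k\ge1$.

Let $r\in\mathbb R^n$ be a vector of residuals. Our main statistic is
\[ T(r):=\max_{N\in\{1,2,4,\dots\},\,N\le n}\ \max_{t\in\mathbb R}\ \frac{D_+}{\sqrt{\chi_N(\min\{E,W\})}}, \]
where $D,E,W$ are computed from $S=\{i: r_i>t\}$ and $0/0:=0$. Let $c_n$ be the $(1-\lambda')$-quantile of $T(U_1,\dots,U_n)$ for independent uniform variables $U_i$.

The rest of the level is spent at the block length $N_0$. Put $m_0:=\lfloor n/N_0\rfloor$ and let $S$ consist of those $i$ for which $r_i$ is at least the $m_0$-th largest entry of $r$. Let $\Pi(r)$ be the probability that a uniformly chosen set of $|S|$ indices leaves at least as many blocks of length $N_0$ empty as $S$ does. With $Y-f:=(Y_i-f(x_i))_i$, the test is
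\[ \varphi=\begin{cases}1&\mbox{if every $f\in V$ satisfies $T(Y-f)>c_n$ or $\Pi(Y-f)\le\lambda-\lambda'$,}\\0&\mbox{else.}\end{cases} \]

No feature of $F$ has to be estimated. Both $T$ and $\Pi$ depend only on the ordering of the residuals, and polynomially many orderings occur as $f$ ranges over $V$. For affine functions on $[0,1]$ it suffices to check $O(n^2)$ slopes.

\section{Asymptotic behavior of the test}\label{s:asy}

We use two conditions on the design.
\begin{itemize}
\item[(D1)] $\liminf_n\#\{i:x_i\in Q\}/n>0$ for every dyadic cube $Q$.
\item[(D2)] There is $C_x$ such that, for large $n$, every dyadic cube $Q$ of volume $|Q|\ge(\log n)^2/n$ contains between $n|Q|/C_x$ and $C_xn|Q|$ design points.
\end{itemize}

\begin{remark}
The design conditions of \cite[Theorems 5 and 6]{KM20} each imply (D1). By Chernoff's bound, (D2) holds almost surely for a sample from any density that is bounded away from $0$ and $\infty$.
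\end{remark}

Our first three results concern level, size and consistency.

\begin{theorem}\label{t:level}
Under $H_0$ we have $\Ex\varphi\le\lambda$ for every $n$, every design and every $F$. It suffices that the errors are exchangeable.
\end{theorem}

\begin{theorem}\label{t:size}
Assume (D1) and $\bar F(t)/t^\alpha\to\gamma\in(0,\infty)$ as $t\downarrow0$ for some $\alpha>0$. Let $\lambda'\to0$, $m_0/(\log n)^2\to\infty$ and $m_0/n^{2/3}\to0$, as is the case for the default choice. Then $\Ex\varphi\to\lambda$ under $H_0$.
\end{theorem}

\begin{theorem}\label{t:cons}
Assume (D1). Then $\Ex\varphi\to1$ for every continuous $g\notin V$ and every $F$ with right endpoint $0$.
\end{theorem}

To describe the rates, let $\mathcal H(\beta,L)$ be the set of functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,k:=\lceil\beta\rceil-1$ are bounded by $L$, those of order $k$ being $(\beta-k)$-H\"older with constant $L$. Let $\mathcal F$ be the set of distributions on $(-\infty,0]$ with
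\[ C_F^{-1}t^\alpha\le\bar F(t)\le C_Ft^\alpha,\qquad 0\le t\le1. \]
Its members need not have a density or any moment. We fix $\alpha>0$, $L>0$, $C_F\ge1$ and $1\le p<\infty$. Put $d_p(g):=\min_{f\in V}\|g-f\|_p$. The minimal power of a test $\psi$ at distance $\rho$ is
\[ \mathcal P_n(\psi;\beta,\rho):=\inf\big\{\Ex_{g,F}\,\psi:\ g\in\mathcal H(\beta,L),\ d_p(g)\ge\rho,\ F\in\mathcal F\big\}. \]
Put $p_*:=\alpha+d/(2\beta)$ and
\begin{align*}
\rho_n(\ell)&:=\ell^{\frac1{2p}}\,n^{-\frac{\beta+d/(2p)}{\alpha\beta+d}},& N_*&:=n^{\frac{\alpha\beta}{\alpha\beta+d}}&&\mbox{if }p\ge p_*,\\
\rho_n(\ell)&:=\big(\sqrt\ell/n\big)^{\frac{2\beta}{2\alpha\beta+d}},& N_*&:=n^{\frac{2\alpha\beta-d}{2\alpha\beta+d}}&&\mbox{if }p<p_*.
\end{align*}
The tuning parameters enter the rate only through
\[ \ell_*:=\log\big(e+|\log(N_0/N_*)|\big)+\log(1/\lambda')=O(\log\log n). \]
Below, $I\subset(d/(2\alpha),\infty)$ is a compact interval, possibly a single point.

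\begin{theorem}\label{t:upper}
Assume (D2), that each $f\in V$ is H\"older of order $\max I$, and that $p\ne p_*$ for all $\beta\in I$. For every $\varepsilon>0$ there is $C$ with
\[ \liminf_{n\to\infty}\ \inf_{\beta\in I}\mathcal P_n\big(\varphi;\beta,C\rho_n(\ell_*)\big)\ge1-\varepsilon. \]
If $I=\{\beta\}$ and $p=p_*$, the same holds with $(\log n)^3$ in place of $\ell_*$.
\end{theorem}

Let $F_0$ be the error distribution for which $-\epsilon_1$ has the density $\mathsf f_0(t)=t^{\alpha-1}e^{-t}/\Gamma(\alpha)$, $t>0$.

\begin{theorem}\label{t:lower}
Assume (D2), $1/2<\alpha<2$ and $C_F\ge11$. Let $\ell=1$ if $I$ is a point and $\ell=\log\log n$ otherwise. For every $\varepsilon>0$ there is $c>0$ such that all tests $\psi_n$ with $\limsup_n\Ex_{0,F_0}\psi_n\le\lambda$ satisfy
\[ \limsup_{n\to\infty}\ \inf_{\beta\in I}\mathcal P_n\big(\psi_n;\beta,c\rho_n(\ell)\big)\le\lambda+\varepsilon. \]
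If $p\ge p_*$ throughout $I$, this remains true with $\{F_0\}$ in place of $\mathcal F$.
\end{theorem}

The two bounds match.

\begin{cor}
Under the assumptions of Theorems~\ref{t:upper} and~\ref{t:lower}, with $p\ne p_*$, the minimax separation rate is $\rho_n(1)$. It is attained by $\varphi$ with $N_0=\lceil N_*\rceil$ and $\lambda'=\lambda$. If $I$ has positive length, the adaptive rate over $I$ is $\rho_n(\log\log n)$. It is attained by the default test, which does not depend on $\alpha,\beta,L,C_F$ or $p$.
\end{cor}

\begin{remark}
The error distributions of \cite[Theorem 6]{KM20} belong to $\mathcal F$ for $\alpha=1$ and suitable $C_F$, and they include $F_0$. So for $p>p_*$ the rates are also optimal within that smaller model. Moreover, if $N_0=\lceil N_*\rceil$ satisfies the conditions of Theorem~\ref{t:size}, then letting $\lambda'\to0$ slowly gives asymptotically exact size at an arbitrarily slowly growing loss against $\rho_n(1)$.
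\end{remark}

\section{Discussion and outlook}\label{s:disc}

The two regimes come from different alternatives. For $p>p_*$ the hardest alternatives have few dents, which show up as an excess of empty blocks. For $p<p_*$ they oscillate everywhere, and the error distribution is adjusted so that each single observation has its null law. Only pairs of large residuals in the same block then carry information.

Some cases are not settled. At $p=p_*$ our bounds differ by a power of $\log n$. For $\beta\le d/(2\alpha)$ we prove no rate. The upper bound holds for all $\alpha>0$, but we claim optimality only for $1/2<\alpha<2$. The results concern rates and not constants, and we have not studied the power in small samples.

\appendix
\section{Proofs}

Subsection~\ref{ss:null} treats the null hypothesis at finite sample size, and Subsection~\ref{ss:unif} gives deviation bounds that are uniform in $f$. Theorems~\ref{t:size} and~\ref{t:cons} are proved in Subsection~\ref{ss:size}, and the two rate theorems in Subsections~\ref{ss:upper} and~\ref{ss:lower}. The letters $c,C$ denote positive constants that do not depend on $n$.

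\subsection{The null hypothesis at finite sample size}\label{ss:null}

\begin{proof}[Proof of Theorem~\ref{t:level}]
Taking $f=g$, rejection implies $T(\epsilon)>c_n$ or $\Pi(\epsilon)\le\lambda-\lambda'$. Breaking ties among the errors at random can only increase $T$, and it gives a uniformly distributed ordering. So the first event has probability at most $\lambda'$. Given its size, the set $S$ in the definition of $\Pi(\epsilon)$ is uniformly distributed. So the second event has probability at most $\lambda-\lambda'$.
\end{proof}

Suppose that $S$ contains each $i$ independently with probability $q_i$. Put
\[ \mu_j:=\sum_{i\in B_j}q_i,\qquad b_j:=\prod_{i\in B_j}(1-q_i/2)\le e^{-\mu_j/2},\qquad a_j:=1-b_j\asymp\min\{\mu_j,1\}. \]
Let $(X,Z,z)$ be either $(E,G,b)$ or $(W,\bar G,a)$, so that $D=X-Z^2/m$. Then
\begin{equation}\label{e:mom}
\Ex Z=|z|_1,\qquad \Ex X=|z|_2^2-\Delta,\qquad 0\le\Delta\le\sum_jb_j^2\sum_{i\in B_j}q_i^2 .
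\end{equation}
Indeed, in both cases $\Delta=\sum_j\big(b_j^2-\prod_{i\in B_j}(1-q_i)\big)$. The bound follows by telescoping the products, because $(1-q/2)^2-(1-q)=q^2/4\le q^2(1-q/2)^2$. Also, in both cases,
\begin{equation}\label{e:signal}
\mathcal D:=|z|_2^2-\frac{|z|_1^2}m=\sum_j(z_j-\bar z)^2=\frac1m\sum_{j<k}(a_j-a_k)^2,
\end{equation}
where $\bar z$ is the average of the $z_j$.

\begin{lemma}\label{l:crit}
There is an absolute constant $c_*$ with $c_n\le c_*$.
\end{lemma}
\begin{proof}
Let $S=\{i:U_i>t\}$ and fix $N$. Each $X\in\{E,W,G\}$ is a sum of $m$ i.i.d.\ processes $\xi_j(t)\in[0,1]$, all monotone in the same direction. We claim that
\begin{equation}\label{e:max}
\Pb\Big(\sup_{t:\,\Ex X(t)\le v}|X(t)-\Ex X(t)|\ge y\sqrt v\Big)\le4e^{-y^2/28},\qquad 0\le y\le14\sqrt v.
\end{equation}
It suffices to bound the moment generating function of the supremum by $4e^{7\theta^2v}$ for $0\le\theta\le1$. By Jensen's inequality we may replace $\xi_j(t)$ by $\mathbf 1_{\{\zeta_j\le\xi_j(t)\}}$, with independent uniform $\zeta_j$. The sets of indices $j$ for which this indicator is $1$ are nested in $t$. The size $X^*$ of their union is binomial with mean at most $v$. After symmetrization the supremum is at most twice the maximal modulus of a simple random walk with $X^*$ steps. L\'evy's inequality gives the bound $4\Ex e^{2\theta^2X^*}\le4e^{7\theta^2v}$, and \eqref{e:max} follows.

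Now let $c\ge1$ and suppose that $D>c\sqrt{\chi_N(X)}$ at some $(N,t)$, where $X=\min\{E,W\}$. Since $D\le X$, we have $X>1$. Let $v\le2m$ be the power of two with $v/2\le X<v$; then $\ell_N(v)\le2\ell_N(X)$. Here $\mathcal D=0$, so $\sqrt{\Ex X}\le\Ex Z/\sqrt m$ by \eqref{e:mom}, the expectations being taken for the relevant triple at fixed $t$. As $D\le2\sqrt X(\sqrt X-Z/\sqrt m)$, we get
\[ \tfrac c2\sqrt{\ell_N(X)}<\sqrt X-\sqrt{\Ex X}+|G-\Ex G|/\sqrt m. \]
Hence either $m\ge|G-\Ex G|\ge\frac c4\sqrt{\ell_N(0)m}$, or $\Ex X\le v$ and $v\ge X-\Ex X\ge\frac c8\sqrt{\ell_N(v)v}$. By \eqref{e:max},
\[ \Pb(T>c)\le8\sum_N\ \sum_{v\in\{0,2,4,8,\dots\},\,v\le2m}e^{-c^2\ell_N(v)/1792}. \]
We have $\ell_N(v)\ge1$ and $\sum_N\sum_ve^{-2\ell_N(v)}\le C\lambda'$ with an absolute $C$. So the right-hand side is at most $\lambda'$ for a large absolute $c$.
\end{proof}

\subsection{Deviation bounds that are uniform in $f$}\label{ss:unif}

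For $f\in V$ put $S(f):=\{i:Y_i>f(x_i)\}$. Fix $N$ and let $X(f)=\sum_j\xi_j(f)$, where $\xi_j(f)\in[0,1]$ is a function of $|S(f)\cap B_j|$. Let $\mathcal B\subset V$ be a ball in the supremum norm. We say that $X$ has \emph{mass} at most $M$ on $\mathcal B$ if
\[ |\xi_j(f)-\xi_j(f')|\le\sum_{i\in B_j\cap(S(f)\triangle S(f'))}w_i\qquad\mbox{for all }f,f'\in\mathcal B, \]
where $w_i\ge0$ is a function of the observations in the block of $i$, and $\sum_i\Ex w_i\le M$.

\begin{lemma}\label{l:unif}
In this situation the following holds, with $C$ depending only on $\dim V$.
\begin{itemize}
\item[(i)] $\Ex\sup_{f,f'\in\mathcal B}|(X-\Ex X)(f)-(X-\Ex X)(f')|\le C\sqrt M$.
\item[(ii)] Let $s\ge1$. With probability at least $1-Ce^{-s}$, for all $f\in\mathcal B$ and all $v\ge\max\{1,\Ex X(f)\}$,
\[ \Ex X(f)-X(f)\le C\sqrt{v\big(s+\log(2+M/v)\big)}. \]
\end{itemize}
\end{lemma}
\begin{proof}
We use two standard facts. First, the sets $\{(x,y):y>f(x)\}$, $f\in V$, form a VC class. So for a measure $\nu$ of total mass $|\nu|$, some $(2+|\nu|/\eta)^C$ of them approximate all others up to a symmetric difference of measure $\eta$ \cite[Theorem 2.6.4, Lemma 2.6.15]{VW96}. Second, let $\Xi\subset\mathbb R^m$ have Euclidean covering numbers $\mathcal N(\eta)$, and put $\mathcal J:=\int_0^{\operatorname{diam}\Xi}\sqrt{\log\mathcal N(\eta)}\,d\eta$. The oscillation of the Rademacher process on $\Xi$ has mean at most $C\mathcal J$. It exceeds $C(\mathcal J+\sqrt s\operatorname{diam}\Xi)$ with probability at most $2e^{-s}$ \cite[Theorems 8.1.3, 8.1.6]{Ve18}.

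Mark an independent copy of the data by a tilde. Let $\nu$ put weight $w_i$ on $(x_i,Y_i)$ and $\tilde w_i$ on $(x_i,\tilde Y_i)$. The squared distance between two of the vectors $(\tilde\xi_j(f)-\xi_j(f))_j$, $f\in\mathcal B$, is at most twice the $\nu$-measure of the corresponding symmetric difference. So this set of vectors has diameter at most $\sqrt{2|\nu|}$, and $\log\mathcal N(\eta)\le C\log(2+|\nu|/\eta^2)$. Thus $\mathcal J\le C\sqrt{|\nu|}$, and (i) follows by symmetrization.

For (ii), first fix $v\ge1$. Suppose some $f$ has $\Ex X(f)\le v$ and $\Ex X(f)-X(f)>t+2\sqrt v$. The variance of $X(f)$ is at most $v$. So with conditional probability at least $3/4$,
\[ \tilde X(f)-X(f)>t\quad\mbox{and}\quad\tilde X(f)+X(f)\le4v. \]
Exchanging the two samples in a block changes the sign of $\tilde\xi_j-\xi_j$ and preserves $\tilde X+X$ and $\nu$. We may therefore insert random signs and condition on both samples. The vectors with $\tilde X(f)+X(f)\le4v$ have norm at most $2\sqrt v$. For them, together with the zero vector, $\mathcal J\le C\sqrt{v\log(2+|\nu|/v)}$. By Markov's inequality, $|\nu|\le2Me^s$ with probability at least $1-e^{-s}$. This proves (ii) for fixed $v$.

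Put $v_0:=\max\{1,\sup_{\mathcal B}\Ex X\}$ and apply this result to every $v_k:=2^{-k}v_0\ge1$, with $s+k$ in place of $s$. The case $v\ge v_0$ follows by monotonicity in $v$. Otherwise choose $v_k\in[v,2v)$. Since $\Ex X$ varies by at most $M$ on $\mathcal B$, we have $2^k\le v_0/v\le1+M/v$. So the extra term $k$ is absorbed by the logarithm.
\end{proof}

\begin{lemma}\label{l:mass}
Let $F\in\mathcal F$, let $\mathcal B$ have radius $R\delta$ and put $\mu:=N\delta^\alpha$. Then $E,W,G,\bar G$ have mass at most $Cm(1+\mu)$. Moreover, $W$ has mass at most $C(1+\mu)(|a(f)|_2^2+m\mu^2)$ for each $f\in\mathcal B$. Here $C$ depends only on $R,\alpha,C_F$.
\end{lemma}
\begin{proof}
Let $f_0$ be the centre of $\mathcal B$. Mark the quantities belonging to $S^\pm:=S(f_0\mp R\delta)$ by $\pm$. Since $\bar F(t)\asymp\min\{t_+,1\}^\alpha$ on $\mathbb R$, we have $\mu_j^+\le C(\mu_j^-+\mu)$. For all four statistics the summand changes by at most $2^{-K}$ when the count goes from $K$ to $K+1$. So we may take $w_i=\mathbf 1_{\{i\in S^+\}}2^{-K_j^-}$ for $i\in B_j$, and
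\[ \sum_{i\in B_j}\Ex w_i\le2\mu_j^+e^{-\mu_j^-/2}\le C(1+\mu). \]
For $W$ we may multiply $w_i$ by $\mathbf 1_{\{K_j^+\ge2\}}$. The sum is then also at most $\Ex K_j^+(K_j^+-1)\le(\mu_j^+)^2$. Finally, $\min\{1,\mu_j^+\}\le C(a_j(f)+\mu)$.
\end{proof}

\subsection{Consistency and asymptotic size}\label{ss:size}

Write $\osc u:=\max u-\min u$ and $u+\epsilon:=(u(x_i)+\epsilon_i)_i$.

\begin{lemma}\label{l:coarse}
Assume (D1). Let $\mathcal U$ be a family of non-constant functions such that $\{u/\osc u:u\in\mathcal U\}$ is equicontinuous. There is $\eta>0$ with the following property. If $n\bar F(\eta\tau_n)\ge(\log n)^2$, then with probability tending to one, uniformly in such $F$, we have $T(u+\epsilon)>c_*$ for all $u\in\mathcal U$ with $\osc u\ge\tau_n$.
\end{lemma}
\begin{proof}
We may assume $\min u=0$; put $w:=u/\osc u$. Let $N$ be the largest power of two below $n/\log n$, so that $m\asymp\log n$. By equicontinuity and (D1) there is $\theta\in(0,1/2)$ such that, for large $n$, each $w$ is at most $1/4$ on $\theta m$ blocks and at least $3/4$ on $\theta m$ blocks. Put $\eta:=\theta/100$. Fix a dyadic partition on whose cubes each $w$ oscillates by at most $\eta$. All but $O(1)$ blocks lie within one of its cubes.

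Call a block undecided at $t$ if on it $\max w>t$ and $\min w<t+\eta$. A block within a cube is undecided for a set of $t$ of length at most $2\eta$. So for some $t\in[1/3,2/3]$ at most $6\eta m+O(1)$ blocks are undecided. Use the threshold $t\osc u$. The $k$ blocks with $\max w\le t$ are empty, and $\theta m\le k\le(1-\theta)m$. Every other decided block has $K_j\ge K_j^0:=\#\{i\in B_j:\epsilon_i>-\eta\tau_n\}$. Moreover,
\[ \Ex\sum_j2^{-K_j^0}\le me^{-N\bar F(\eta\tau_n)/2}=o(m). \]
So with probability tending to one, $G\le k+7\eta m$ for all $u$ simultaneously. Then $D\ge k-(k+7\eta m)^2/m\ge\theta m/4$. Since $\chi_N(m)\le Cm\log\log n$, we get $T\ge c\sqrt{\log n/\log\log n}$.
\end{proof}

As $V$ is finite-dimensional, the lemma applies to the non-constant elements of $V$. It also applies to $\{g-f: g\in\mathcal E,\ f\in V,\ \osc(g-f)\ge\tau\}$ if $\tau>0$ and $\mathcal E$ is bounded and equicontinuous, because $\osc f\le\osc(g-f)+\osc g$.

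\begin{proof}[Proof of Theorem~\ref{t:cons}]
Apply Lemmas~\ref{l:crit} and~\ref{l:coarse} with $\mathcal E=\{g\}$ and $\tau_n=\tau=\inf_{f\in V}\osc(g-f)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:size}]
We may assume $g=0$. Use the block length $N_0$ and write $m=m_0$. Put
\[ H(S):=\big(E(S)-me^{-|S|/m}\big)/\sqrt m,\qquad\varsigma^2:=e^{-1}-2e^{-2}. \]
If $k$ balls are thrown independently and uniformly into $m$ cells and $k/m\to1$, the number of empty cells is asymptotically $\mathcal N(me^{-k/m},m\varsigma^2)$ \cite[Chapter I]{KSC78}. Hence $H(S)\to\mathcal N(0,\varsigma^2)$ for a uniformly chosen set $S$ of size $k$. Indeed, draw $k$ indices with replacement. Removing repetitions, or indices larger than $mN_0$, takes $O_P(1+m^2/n)=o_P(\sqrt m)$ redraws, and each changes $E$ by at most one. Consequently, with $\Phi$ the standard normal distribution function,
\begin{equation}\label{e:pval} \Pi=1-\Phi(H(S)/\varsigma)+o(1)\quad\mbox{uniformly over sets with }|S|=m(1+o(1)). \end{equation}

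Define $\delta$ by $n\gamma\delta^\alpha=m$. Apply Lemma~\ref{l:coarse} with $\tau_n=C((\log n)^2/n)^{1/\alpha}=o(\delta)$. It shows that we need only consider $f$ with $\osc f<\tau_n$. The $m$-th largest error is $-\delta(1+o_P(1))$. So there is $\eta_n\to0$ such that, with probability tending to one, all sets used in $\Pi$ for these functions have the form $S(f)$ with $f\in\mathcal B:=\{f\in V:\|f+\delta\|_\infty\le\eta_n\delta\}$.

Take $w_i=\mathbf 1_{\{|\epsilon_i+\delta|\le\eta_n\delta\}}$. Then $E$ has mass $o(m)$ on $\mathcal B$, and so has $|S|$, viewed as a sum over blocks of length one. By Lemma~\ref{l:unif}(i), their centred versions vary by $o_P(\sqrt m)$ on $\mathcal B$. Uniformly on $\mathcal B$ we have $\Ex|S(f)|=m(1+o(1))$ and $|S(f)|-\Ex|S(f)|=O_P(\sqrt m)$. The mean value theorem gives
\[ \sqrt m\,H(S(f))=(E-\Ex E)(f)+e^{-1}\big(|S(f)|-\Ex|S(f)|\big)+\mathrm b(f)+o_P(\sqrt m), \]
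where $\mathrm b(f):=\Ex E(f)-me^{-\Ex|S(f)|/m}$. Now $\Ex E\ge\sum_je^{-\mu_j}-\sum_iq_i^2$, so Jensen's inequality yields $\mathrm b(f)\ge-Cm^2/n$. For the constant function $-\delta$ we have $\Ex E\le me^{-N_0\bar F(\delta)}$, so $\mathrm b(-\delta)\le C$. Therefore
\[ \inf_{f\in\mathcal B}H(S(f))\ge H(S(-\delta))-o_P(1). \]
Given its size, $S(-\delta)$ is uniformly distributed, so the right-hand side tends to $\mathcal N(0,\varsigma^2)$. By \eqref{e:pval} and $\lambda'\to0$ we get $\liminf\Ex\varphi\ge\lambda$. Theorem~\ref{t:level} gives the reverse inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}\label{ss:upper}

Side lengths $h$ are always of the form $2^{-k}$. Given $L'$, choose $R_0$ such that every $u\in\mathcal H(\beta,L')$ is, on each cube of side $h$, within $\delta(h)/32$ of a polynomial of degree less than $\beta$, where $\delta(h):=R_0h^\beta$. Let $\pi_u(h)$ be the proportion of dyadic cubes of side $h$ on which $\sup|u|>\delta(h)$.

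\begin{lemma}\label{l:geom}
There is a dyadic $\kappa$, depending only on $d$ and $\lceil\beta\rceil$, with the following property. Let $u\in\mathcal H(\beta,L')$ have Lebesgue median $0$ and put $\delta=\delta(h)$. Among the dyadic cubes of side $\kappa h$, at least $h^{-d}/3$ satisfy $u\le\delta/8$ and at least $h^{-d}/3$ satisfy $u\ge-\delta/8$. Moreover, $\pi_u(h)h^{-d}/2$ or more satisfy $u\ge\delta/2$ (the outward case), or that many satisfy $u\le-\delta/2$ (the inward case).
\end{lemma}
\begin{proof}
The polynomials $P$ of the given degree with $\sup|P|=1$ on the unit cube form a compact set. So their gradients are bounded. Also, there is $\theta>0$ such that $\{|P|\le\theta\}$ has measure less than $1/4$ for all of them; otherwise a limit would vanish on a set of positive measure. After scaling, this gives $\kappa$ with two properties on any dyadic cube $Q$ of side $h$.
\begin{itemize}
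\item[(a)] If $P\le0$ on a quarter of $Q$, then $P\le0$ on a dyadic subcube of side $\kappa h$.
\item[(b)] On some such subcube, $P$ has constant sign and $|P|\ge\frac34\sup_Q|P|$.
\end{itemize}
In at least a third of the cubes $Q$, the set $\{u\le0\}$ fills at least a quarter. Applying (a) to $P-\delta/32$, where $P$ approximates $u$, gives the first claim. The second is symmetric. If $\sup_Q|u|>\delta$, then (b) gives a subcube on which $u$ has constant sign and $|u|\ge(\frac34\cdot\frac{31}{32}-\frac1{32})\delta\ge\delta/2$.
\end{proof}

Fix $g\in\mathcal H(\beta,L)$ and $F\in\mathcal F$, and write $\ell=\ell_*$. Adding a constant to the residuals does not change $T$. By Lemma~\ref{l:crit} it therefore suffices to show $T(u+\epsilon)>c_*$ simultaneously for all $u=g-f$, $f\in V$, with median $0$.

We shall choose a large constant $A\ge1$ and a small constant $h_0$ with $\delta(h_0)\le1$. Lemma~\ref{l:coarse} handles all $u$ with $\|u\|_\infty>\delta(h_0)$. For the remaining $u$ we have $\|f\|_\infty\le L+1$, hence $u\in\mathcal H(\beta,L')$ for a fixed $L'$. Below, $c$ and $C$ do not depend on $A,h_0,g,f,F$ or $\beta\in I$, and $n$ is large in terms of $A$ and $h_0$.

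\medskip\noindent\emph{Step 1: choice of a scale.} Put
\[ h_1:=(\sqrt\ell/n)^{2/(2\alpha\beta+d)},\qquad h_2:=n^{-1/(\alpha\beta+d)},\qquad\Lambda=\Lambda(h):=nh^{\alpha\beta+d}. \]
Let $h_*:=h_1$ if $p<p_*$ and $h_*:=h_2$ otherwise, and put $\ell(h):=\ell+|\log(h/h_*)|$. Since $2\alpha\beta>d$, we have $nh_1^d\ge n^c$. So (D2) applies to all cubes used below. Call $h\in[h_1,h_0]$ \emph{fine} if $\Lambda\le(\log n)^4$ and \emph{coarse} otherwise. Put
\[ \pi^*(h):=A\sqrt{\ell(h)h^d}\,\Lambda^{-1}(1+\Lambda)^{-p/\alpha}\ \mbox{ for fine }h,\qquad\pi^*(h):=0\ \mbox{ for coarse }h. \]
If $\pi_u(h)\le\pi^*(h)$ for all $h\in[h_1,h_0]$, then
\[ \|u\|_p^p\le Ch_1^{\beta p}+C\sum_hh^{\beta p}\pi^*(h)=Ch_1^{\beta p}+\frac{CA}n\sum_{h\ \rm fine}\frac{\sqrt{\ell(h)}\,h^{\beta(p-p_*)}}{(1+\Lambda)^{p/\alpha}}. \]
For $p\ne p_*$ the terms decay geometrically away from $h_*$, and the bound is at most $CA\rho_n(\ell)^p$. For $p=p_*$ it is at most $CA(\log n)^{3/2}/n$. Either bound contradicts the assumed separation if the constant in the theorem is large in terms of $A$. So for each $u$ there is a \emph{largest} $h\in[h_1,h_0]$ with $\pi_u(h)>\pi^*(h)$. We fix this $h$ and write $\delta=\delta(h)$. Note that $\pi^*(h)<1$.

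\medskip\noindent\emph{Step 2: consequences of maximality.} For $h<h'\le h_0$, the set $\{|u|>\delta(h')\}$ has measure at most $\pi^*(h')$ and contains at most $C_xn\pi^*(h')$ design points. The explicit form of $\pi^*$ gives $\sum_{h'>h}h'^{\alpha\beta}\pi^*(h')\le Ch^{\alpha\beta}\pi^*(h)$. Hence $\int|u|^\alpha\le C\delta^\alpha$.

On $V$ we have $\|f\|_\infty^\alpha\le C\int|f|^\alpha$, by compactness of the unit sphere. So all $f$ that lead to the same $h$, together with their shifts by at most $\delta$, lie in one deterministic ball $\mathcal B_h$ of radius $C\delta$. Moreover, since $2\alpha\beta>d$ and fine scales are at most $n^{-c}$,
\begin{equation}\label{e:large}
\sum_{i:\,|u(x_i)|>\delta(2h)}|u(x_i)|^{2\alpha}\le CA\sum_{h'\ \rm fine}\sqrt{\ell(h')}\,h'^{\,\alpha\beta-d/2}=o(1).
\end{equation}

\medskip\noindent\emph{Step 3: the signal.} Define
\begin{align*}
J&:=1,&\sigma&:=h^{-d/2}\Lambda(1+\Lambda)^{-p/\alpha-3},&y&:=\ell(h)(1+\Lambda)^2&&\mbox{for fine }h,\\
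J&:=(\log n)^2,&\sigma&:=1,&y&:=\log n&&\mbox{for coarse }h.
\end{align*}
Let $N$ be the largest power of two below $n(\kappa h)^d/(4C_xJ)$. Every dyadic cube of side $\kappa h$ then contains at least $J$ whole blocks. Also $m\asymp Jh^{-d}$ and $\mu:=N\delta^\alpha\asymp\Lambda/J$.

Use the threshold $t=\delta/8$ in the outward case of Lemma~\ref{l:geom} and $t=-\delta/2$ in the inward case. Then $S=S(f+t)$ with $f+t\in\mathcal B_h$, and $q_i=\bar F(u(x_i)-t)$. Call a block low if $u\le t$ on it, and high if $u\ge t+3\delta/8$ on it. Low blocks have $a_j=0$ and high blocks have $\mu_j\ge c\mu$. One of the two kinds has at least $cm$ members and the other at least $c\pi_u(h)m$. By \eqref{e:signal},
\[ \mathcal D\ge c\,\pi_u(h)\,m\min\{\mu,1\}^2. \]
For fine $h$ this gives $\mathcal D\ge cA\sigma\sqrt y$. There we also have $\sigma\ge c\sqrt y$. For $\Lambda\le1$ this follows from $\pi^*(h)<1$, and for $\Lambda>1$ from $\sigma\ge n^c$. For coarse $h$ we have $\pi_u(h)\ge h^d$, so $\mathcal D\ge cJ$. In all cases
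\begin{equation}\label{e:big} \mathcal D\ge cA(\sigma\sqrt y+y). \end{equation}

Take $(X,Z,z)=(E,G,b)$ in the inward case with $\Lambda>1$, and $(W,\bar G,a)$ otherwise. Then at least $cm$ blocks satisfy $z_j^2\le C\sigma^2/m$:
\begin{itemize}
\item in the outward case the low blocks, where $a_j=0$;
\item in the inward case with $\Lambda\le1$ the blocks with $u\le\delta/8$, where $a_j\le C\Lambda$;
\item in the inward case with $\Lambda>1$ the high blocks, where $b_j\le e^{-c\Lambda/J}$.
\end{itemize}
Summing $\bar z^2\le2(z_j-\bar z)^2+2z_j^2$ over these blocks shows that
\[ |z|_2^2=\mathcal D+m\bar z^2\le v:=C(\mathcal D+\sigma^2), \]
where we may assume $v\ge1$.

Next, $q_i\le C\delta^\alpha$ if $|u(x_i)|\le\delta(2h)$, and $q_i\le C|u(x_i)|^\alpha$ otherwise. Also $\mu_jb_j\le Ca_j$. So \eqref{e:mom} and \eqref{e:large} give
\[ \Delta\le C\delta^\alpha\sum_ja_jb_j+1\le Ch^{\alpha\beta-d/2}\sqrt{Jv}+1. \]
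For coarse $h$ we have $\sqrt{Jv}\le C\mathcal D$. We can therefore fix $h_0$ so small that $\Delta\le\mathcal D/4+C\sqrt v$ at all scales.

\medskip\noindent\emph{Step 4: the fluctuations.} For each $h$, apply Lemma~\ref{l:unif}(ii) on $\mathcal B_h$ to $E,W,G,\bar G$ with $s:=\sqrt A\,y$. Both $N$ and $s$ depend only on $h$. The total failure probability is at most $C\sum_he^{-\sqrt Ay}\le Ce^{-\sqrt A}$. We work outside this event.

By Lemma~\ref{l:mass}, the mass $M$ of $X$ satisfies $M\le Cv$ if $\Lambda\le1$. It satisfies $M\le C(1+\Lambda)^C\sigma^2$ for the other fine $h$, and $M\le Cn$ for coarse $h$. So $\log(2+M/v)\le Cy$ in all cases. Likewise $\log(2+M/m)\le Cy$ for the mass of $m-Z\in\{G,\bar G\}$. Hence
\[ X\ge|z|_2^2-\Delta-C\sqrt{vs},\qquad Z\le|z|_1+C\sqrt{ms}, \]
and therefore $D\ge\frac34\mathcal D-C\sqrt{vs}-Cs$. By \eqref{e:big}, $\sqrt{vs}+s\le CA^{-1/4}\mathcal D$. For large $A$ we conclude that
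\[ D\ge\mathcal D/2\qquad\mbox{and}\qquad X=D+Z^2/m\le C(D+\sigma^2). \]

\medskip\noindent\emph{Step 5: the normalization.} We have $\ell_N(0)\le\ell+|\log(N/N_*)|\le Cy$. Also $\ell_N(\sigma^2)\le Cy$. For coarse $h$ this is clear. For fine $h$ and $h_*=h_1$, use $\sigma^2\le\ell\,(h/h_1)^{2\alpha\beta+d}$. For fine $h$ and $h_*=h_2$, use $\log(1+m/\sigma^2)\le C(1+|\log\Lambda|)$ and $\Lambda=(h/h_2)^{\alpha\beta+d}$. By the properties of $\chi_N$ and \eqref{e:big},
\[ \chi_N(\min\{E,W\})\le\chi_N(X)\le C\big(Dy+D\log(1+D)+\sigma^2y\big)\le CA^{-1/2}D^2. \]
So $T(u+\epsilon)\ge cA^{1/4}$. Choosing $A$ with $cA^{1/4}>c_*$ and $Ce^{-\sqrt A}\le\varepsilon$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:lower}}\label{ss:lower}

Here $1/2<\alpha<2$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathcal L^2(\mathsf f_0(t)\,dt)$. For $a\ge0$ put
\[ r_a(t):=\frac{\mathsf f_0(t-a)}{\mathsf f_0(t)}-1=e^a(1-a/t)^{\alpha-1}\mathbf 1_{\{t>a\}}-1. \]

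\begin{lemma}\label{l:shift}
We have $\|r_a\|\le Ce^aa^{\alpha/2}$. With $\zeta:=\min\{\alpha,2-\alpha\}/4$,
\[ |\langle r_a,r_b\rangle|\le Ca^{\alpha/2-\zeta}b^{\alpha/2+\zeta}\qquad\mbox{for }a,b\in[0,1]. \]
\end{lemma}
\begin{proof}
Let $a\le1$. For $t\ge2a$ we have $|r_a(t)|\le C(a+a/t)$. As $\alpha<2$, this gives $\|r_a\mathbf 1_{(s,\infty)}\|^2\le Ca^2s^{\alpha-2}$ for $2a\le s\le2$. As $\alpha>1/2$, also $\|r_a\mathbf 1_{(0,2a]}\|^2\le Ca^\alpha$. For $a>1$ the integral $\int_a^\infty(1-a/t)^{2\alpha-2}\mathsf f_0(t)\,dt$ is bounded. This proves the first claim.

For $b\ge a/4$ the second claim follows by the Cauchy--Schwarz inequality. For $0<b<a/4$, split the integral at $s=\sqrt{ab}\in[2b,a]$. Since $r_a=-1$ on $(0,s]$,
\[ |\langle r_a,r_b\rangle|\le Cs^{\alpha/2}b^{\alpha/2}+Ca^{\alpha/2}bs^{\alpha/2-1}\le C(ab)^{\alpha/2}(b/a)^\zeta.\qedhere \]
\end{proof}

\begin{lemma}\label{l:decon}
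There is $\pi_0>0$ with the following property. Let $\nu$ be a probability measure with an atom $1-\pi$ at $0$, where $\pi\le\pi_0$, and remaining part $\pi\nu_1$. Suppose $\nu_1$ is a mixture of uniform distributions on intervals $[0,a]$ with $0<a\le\delta\le1$. Then there is a probability density $\mathsf f$ with $\mathsf f*\nu=\mathsf f_0$, $\mathsf f_0/2\le\mathsf f\le2\mathsf f_0$ and
\[ \|\mathsf f(\cdot-a)/\mathsf f_0-1\|\le C\delta^{\alpha/2}\qquad\mbox{for }0\le a\le\delta. \]
\end{lemma}
\begin{proof}
For $a\le1$ and all $t>0$,
\[ \frac1a\int_0^{\min\{a,t\}}e^b(1-b/t)^{\alpha-1}\,db\le\frac{et}{\alpha a}\big(1-(1-a/t)_+^\alpha\big)\le2e. \]
Hence $\mathsf f_0*\nu_1^{*k}\le(2e)^k\mathsf f_0$. Put $\gamma_k:=(-\pi)^k/(1-\pi)^{k+1}$ and $\mathsf f:=\sum_{k\ge0}\gamma_k\,\mathsf f_0*\nu_1^{*k}$. For small $\pi_0$ the series converges and lies between $\mathsf f_0/2$ and $2\mathsf f_0$. We have $\sum_k\gamma_k=1$ and, by telescoping, $\mathsf f*\nu=\mathsf f_0$. Finally,
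\[ \mathsf f(\cdot-a)/\mathsf f_0-1=\sum_k\gamma_k\int r_{a+b}\,\nu_1^{*k}(db). \]
By Lemma~\ref{l:shift} its norm is at most $C\delta^{\alpha/2}\sum_k|\gamma_k|e^{k+1}(k+1)\le C\delta^{\alpha/2}$.
\end{proof}

If $-\epsilon_1$ has a density between $\mathsf f_0/2$ and $2\mathsf f_0$, then $F\in\mathcal F$, because $C_F\ge11>4e$ and $1/2\le\Gamma(\alpha+1)\le2$.

\medskip\noindent\emph{Reduction.} After shrinking $I$, we may assume that $p\ge p_*$ throughout $I$ or $p<p_*$ throughout $I$. Let $k_n=1$ if $I$ is a point and $k_n=\lfloor\sqrt{\log n}\rfloor$ otherwise. Take $k_n$ equidistant values $\beta\in I$ and a small $\vartheta\in(0,1)$.

For each of these $\beta$ we construct a side length $h$, an error distribution in $\mathcal F$ and a prior on $\mathcal H(\beta,L)$. Under the prior, $d_p(g)\ge c(\vartheta)\rho_n(\ell)$ with probability tending to one, uniformly in $\beta$. Let $\mathcal R$ be the likelihood ratio of the resulting mixture with respect to $\Pb_{0,F_0}$. Mark a second, possibly equal, value of $\beta$ by a prime. We shall show that
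\begin{equation}\label{e:cross}
\Ex_{0,F_0}[\mathcal R\mathcal R']\le\exp\big(C\vartheta\ell\,(h/h')^c\big)\qquad\mbox{if }h\le h',
\end{equation}
with $c,C$ independent of $\vartheta$. In both constructions, distinct values of $\beta$ have $h/h'\le e^{-c\sqrt{\log n}}$. So the average of the $k_n$ likelihood ratios has variance at most $(e^{C\vartheta\ell}-1)/k_n+o(1)$. For small $\vartheta$ this is eventually below $\varepsilon^2$. By the Cauchy--Schwarz inequality, the average power of $\psi_n$ is then at most $\lambda+\varepsilon+o(1)$, which proves the theorem.

Let $\omega\ge0$ be a smooth function with maximum $1$, supported in the open ball of radius $1/2$ about $0$. Both priors use functions
\[ g=-\delta\sum_\xi\theta_\xi\,\omega\big((\cdot-\xi)/h\big),\qquad\theta_\xi\in[0,1], \]
whose summands have disjoint supports. There is $c_0\in(0,1]$ such that $g\in\mathcal H(\beta,L)$ whenever $\delta\le c_0h^\beta$.

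The best $\mathcal L^p$-approximation $f\in V$ of such a $g$ has $\|f\|_\infty\le C\delta$. So it oscillates by $o(\delta)$ on balls of radius $h$. Hence each summand with $\theta_\xi\ge1/2$ and support in $[0,1]^d$ contributes at least $c\delta^ph^d$ to $d_p(g)^p$.

Let $\mathsf f$ be the density of $-\epsilon_1$ that goes with the prior. For independent draws $g,g'$ put
\[ R_i:=\big\langle\mathsf f(\cdot+g(x_i))/\mathsf f_0-1,\ \mathsf f'(\cdot+g'(x_i))/\mathsf f_0-1\big\rangle. \]
Then $\Ex_{0,F_0}[\mathcal R\mathcal R']=\Ex\prod_i(1+R_i)\le\Ex\exp(\sum_iR_i)$, since $1+R_i\ge0$.

\medskip\noindent\emph{The case $p\ge p_*$.} Take $\mathsf f=\mathsf f_0$, a dyadic $h\asymp n^{-1/(\alpha\beta+d)}$ and $\delta=c_0h^\beta$. Then $\delta^\alpha\asymp1/(nh^d)$. Let $\xi$ run over the centres of the dyadic cubes of side $h$. Let the $\theta_\xi$ be independent Bernoulli variables with mean $\pi:=\sqrt{\vartheta\ell h^d}$, and call a cube active if $\theta_\xi=1$. Since $\pi h^{-d}\to\infty$, we have $d_p(g)\ge c\delta\pi^{1/p}\ge c(\vartheta)\rho_n(\ell)$ with probability tending to one.

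Put $\eta:=(h/h')^{d\zeta/\alpha}$. By Lemma~\ref{l:shift} and (D2), the sum of $|R_i|$ over a cube of side $h$ is at most $C\eta(h/h')^{d/2}$. It vanishes unless this cube is active for $g$ and the surrounding cube of side $h'$ is active for $g'$. After averaging over $g$, each active cube of $g'$ therefore contributes a factor of at most
\[ \exp\big(C\pi\eta(h/h')^{d/2}(h'/h)^d\big)=e^{C\eta\pi'}. \]
Averaging over $g'$ gives $\big(1+\pi'(e^{C\eta\pi'}-1)\big)^{h'^{-d}}\le e^{C\vartheta\ell\eta}$, which is \eqref{e:cross}.

\medskip\noindent\emph{The case $p<p_*$.} Take a dyadic $h\asymp(\sqrt\ell/n)^{2/(2\alpha\beta+d)}$ and $\delta=\vartheta c_0h^\beta$. Then $\delta^\alpha\asymp\vartheta^\alpha\sqrt\ell\,n^{-1}h^{-d/2}$. Consider a Poisson process on $\mathbb R^d$ of intensity $\pi_0h^{-d}$. Let $\xi$ run over those of its points that have no other point within distance $h$; this is Mat\'ern's hard-core process. Let the $\theta_\xi$ be independent and uniform on $[0,1]$.

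The random field $g$ is stationary. So the law $\nu$ of $-g(x)$ does not depend on $x$, and it has the form required in Lemma~\ref{l:decon}. Let $\mathsf f$ be the density given by that lemma.

Divide the dyadic cubes of side $h$ into $5^d$ classes according to their coordinates modulo $5$. The value $g(x)$ depends only on the marked points within distance $3h/2$ of $x$. So the restrictions of $g$ to the cubes of one class are independent, and so are the events that such a cube contains a centre $\xi$ with $\theta_\xi\ge1/2$. These events have a fixed positive probability. Hence $d_p(g)\ge c\delta\ge c(\vartheta)\rho_n(\ell)$ with probability tending to one.

Now condition on $g'$. Since $\mathsf f*\nu=\mathsf f_0$, each $R_i$ has mean zero. By Lemma~\ref{l:decon} and (D2), the sum of $|R_i|$ over a cube of side $h$ is at most $Cnh^d(\delta\delta')^{\alpha/2}$. H\"older's inequality over the $5^d$ classes and Hoeffding's lemma within each class give
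\[ \Ex\exp\Big(\sum_iR_i\Big)\le\exp\big(Cn^2h^d(\delta\delta')^\alpha\big)\le\exp\big(C\vartheta^{2\alpha}\ell\,(h/h')^{d/2}\big). \]
As $2\alpha>1$, this implies \eqref{e:cross}. \qed

\end{document}
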